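\documentclass[11pt]{article}
\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=magenta]{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{definition}{Definition}
\newtheorem{remark}[theorem]{Remark}
\DeclareMathOperator{\Tr}{Tr}
\newcommand{\Ly}{\mathcal{L}}
\allowdisplaybreaks

\begin{document}

\title{Measured relative entropies of order $1\leq\alpha\leq2$:
nearly matrix-multiplication time for states\\ and a faster algorithm for channels}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Huang and Wilde showed that measured relative entropies of quantum states and
channels can be computed by semi-definite programming. We give asymptotically
faster algorithms for the measured relative entropy and for the measured
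R\'enyi relative entropy of every real order $\alpha\in(1,2]$. For
$d$-dimensional states with $\rho\leq\kappa\sigma$, we find the value and a
projective measurement, both optimal up to an additive error $\varepsilon$,
with $O(\ln^{6}(d\kappa/\varepsilon))$ products and eigendecompositions of
$d\times d$ matrices. In real arithmetic, this is the cost of one matrix
multiplication times a polylogarithmic factor. The earlier semi-definite and
accelerated gradient methods need a number of iterations that is bounded by a
power of the dimension or of a condition number. For channels with input
dimension $d_A$, the same orders, and an energy constraint, we need
$d_A^{2}$ such computations on matrices of the size of the Choi operator, up to
a logarithmic factor, together with the overhead of a cutting-plane method.
\end{abstract}

\tableofcontents

\section{Introduction}

\subsection{Background}

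The measured relative entropy \cite{Donald} of two quantum states is the
largest relative entropy between the outcome distributions of a single
measurement. Its R\'enyi version \cite{Fuchs} is defined in the same way. These
quantities govern hypothesis tests in which the copies of a system are measured
one at a time. To design such a test, one needs the optimal measurement as well
as the optimal value. For channels, one also needs the optimal input state.

Closed formulas are known at special orders such as $\alpha=1/2$ and $\alpha=2$
\cite{Fuchs,Matsumoto}. At general orders, and in particular at $\alpha=1$, one
starts from variational formulas \cite{Matsumoto,BFT}. Huang and Wilde
\cite{HW24} combined them with the matrix inequalities of \cite{FS,FSP} to
obtain semi-definite programs for states and for energy-constrained channels.
The programs are exact at rational $\alpha\neq1$ and approximate at $\alpha=1$.
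They have few constraints, but for $d\times d$ inputs they have on the order of
$d^{2}$ scalar variables or more. A textbook interior-point method solves about
$\sqrt d$ linear systems of that size, which takes about $d^{6.5}$ operations.

Huang and Wilde later proposed an accelerated gradient method for positive
definite states \cite{HW25}. It works with $d\times d$ matrices only. At
$\alpha=1$, its iteration bound is of order
\begin{equation}
\sqrt{\frac{\lambda_{\max}(\rho)}{\lambda_{\min}(\rho)}}\,
\bigl\Vert\sigma^{-1/2}\rho\sigma^{-1/2}\bigr\Vert\,
\bigl\Vert\rho^{-1/2}\sigma\rho^{-1/2}\bigr\Vert\,\ln\frac1\varepsilon .
\label{eq:HW-bound}
\end{equation}
This is small for well-conditioned states. It grows exponentially under tensor
powers, and it is infinite if $\rho$ is singular. The landscape of the
optimization over projective measurements has also been studied \cite{Salazar}.
We know of no earlier method whose iteration count is polylogarithmic in the
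dimension, the conditioning, and the inverse error simultaneously.

\subsection{Summary of results}

We give such a method for every real $\alpha\in[1,2]$, with constants that do
not depend on $\alpha$. For states, Theorem~\ref{thm:states} uses
$O(\ln^{6}(d\kappa/\varepsilon))$ matrix operations whenever
$\rho\leq\kappa\sigma$. Such a $\kappa$ exists exactly when the divergence is
finite, and both states may be singular. For channels whose Choi operators
satisfy $\Gamma^{\mathcal N}\leq\kappa\Gamma^{\mathcal M}$,
Theorem~\ref{thm:channels} uses $\widetilde O(d_A^{2})$ calls to the algorithm
for states. Both algorithms return a strategy that achieves the reported value.

The following table compares bounds on the number of real arithmetic
operations. Here $\omega\in(2,3]$ is any exponent for which $d\times d$
matrices can be multiplied in $O(d^{\omega})$ operations, and subpolynomial
factors are omitted.
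\begin{center}
\begin{tabular}{lll}
Method & States & Channels, $d_A=d_B=n$\\ \hline
\cite{HW24}, textbook solver & $d^{6.5}$ & $n^{13}$\\
\cite{HW24}, solver of \cite{HJSTZ} & $d^{2\omega}+d^{4.5}$ & $n^{4\omega}+n^{9}$\\
\cite{HW25}, at $\alpha=1$ & $d^{\omega}$ times \eqref{eq:HW-bound} & not treated\\
This paper, $1\leq\alpha\leq2$ & $d^{\omega}$ & $n^{2\omega+2}$
\end{tabular}
\end{center}
A smaller exponent for states would give the same smaller exponent for counting
the triangles of a graph (Remark~\ref{rem:triangles}).

The algorithm for states has two new ingredients. We optimize over the square
root $G$ of the usual variational operator, so that the objective is strongly
concave in the norm $(\Tr[\sigma G^{2}])^{1/2}$. The first ingredient is an
operator inequality for the resolvents of the maximizer
(Proposition~\ref{prop:resolvent}). It shows that the curvature at the maximizer
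is only polylogarithmic in this norm. The inequality can fail badly at other
points, so it does not justify a plain gradient method. The second ingredient
is a \emph{clipped resolvent} (Lemma~\ref{lem:clip}), which enforces the
inequality at every iterate up to a logarithmic factor. It has a closed form,
and it retains the monotonicity that a convergence proof needs.

Several tools are borrowed. Writing a resolvent as a quadratic optimization
problem goes back to work of Kosaki \cite{Kosaki}, among others. Brown, Fawzi,
and Fawzi \cite{BFF} combine this device with quadrature and with norm bounds on
the variational operators. The pinching inequality is due to Hayashi
\cite{Hayashi}, and rounding a spectrum before pinching appears in \cite{HT}.
The contraction estimate is the usual argument for cocoercive maps \cite{BC}.
For channels, we use the cutting-plane method of Vaidya \cite{Vaidya}.

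Our bounds are asymptotic, and the constants are large. For well-conditioned
states, \eqref{eq:HW-bound} is the better bound. We prove nothing for orders
outside $[1,2]$, and we do not analyze bit complexity.

\subsection{Organization of the paper}

Section~\ref{sec:prelim} fixes the notation and the model of computation.
Section~\ref{sec:states} treats states, and Section~\ref{sec:channels} treats
channels. Section~\ref{sec:conclusion} lists open questions.
Appendix~\ref{app:quadrature} proves a scalar quadrature estimate, and
Appendix~\ref{app:inexact} shows that approximate eigendecompositions suffice.

\section{Notation and Preliminaries}
\label{sec:prelim}

All Hilbert spaces are finite-dimensional. We write
\[
\begin{tabular}{cl}
$\Vert X\Vert$ & operator norm\\
$\Vert X\Vert_2$ & Hilbert--Schmidt norm\\
$X\geq0$, $X>0$ & $X$ is positive semi-definite, positive definite\\
$\Gamma^{\mathcal N}$ & Choi operator
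$\sum_{i,j}|i\rangle\!\langle j|\otimes\mathcal N(|i\rangle\!\langle j|)$
\end{tabular}
\]
If $X$ and $Y$ are Hermitian and $h$ is $c$-Lipschitz on an interval containing
their spectra, then
\begin{equation}
\Vert h(X)-h(Y)\Vert_2\leq c\Vert X-Y\Vert_2 .\label{eq:lipschitz}
\end{equation}
Indeed, in terms of eigenvalues and eigenvectors, the square of the left side
is $\sum_{a,b}|h(x_a)-h(y_b)|^2|\langle x_a|y_b\rangle|^2$.

\subsection{Model of computation}

We use exact real arithmetic. Field operations, comparisons, and elementary
functions of scalars have unit cost. A \emph{matrix operation of order $d$} is
a product of two $d\times d$ matrices, an eigendecomposition of a Hermitian
$d\times d$ matrix, or a batch of $O(d^2)$ scalar operations. The main text
treats eigendecompositions as exact. Appendix~\ref{app:inexact} removes this
idealization and proves the bounds on arithmetic operations. The notation
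$\widetilde O$ hides a fixed power of the logarithmic parameter $L$ defined in
each theorem.

\subsection{The Lyapunov map and its properties}

For $\sigma>0$ and Hermitian $X,Y$, define
\begin{equation}
\Ly_\sigma(X)\coloneqq\tfrac12(\sigma X+X\sigma),\qquad
\langle X,Y\rangle_\sigma\coloneqq\Tr[X\Ly_\sigma(Y)].
\end{equation}
The associated norm is given by $\Vert X\Vert_\sigma^2=\Tr[\sigma X^2]$. In an
eigenbasis of $\sigma$, the inverse $\Ly_\sigma^{-1}$ multiplies the $(a,b)$
entry by $2/(\sigma_a+\sigma_b)$, so it costs $O(1)$ matrix operations. It
preserves positive semi-definiteness, because
$\Ly_\sigma^{-1}(X)=2\int_0^\infty e^{-t\sigma}Xe^{-t\sigma}dt$. If
$\lambda I\leq\sigma\leq I$, then
\begin{equation}
\sqrt\lambda\,\Vert X\Vert_2\leq\Vert X\Vert_\sigma\leq\Vert X\Vert_2,\qquad
\Vert\Ly_\sigma^{-1}(X)\Vert_\sigma\leq\lambda^{-1/2}\Vert X\Vert_2 .
\label{eq:norms}
\end{equation}

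\subsection{Divided differences of powers and of the logarithm}

For $\gamma\in(0,1]$, let $\varphi_\gamma(x)\coloneqq(x^\gamma-1)/\gamma$, and
let $\varphi_0\coloneqq\ln$. Then $\ln x\leq\varphi_\gamma(x)\leq x-1$. For
$x,y>0$, let $k_\gamma(x,y)$ be the divided difference
$(\varphi_\gamma(x)-\varphi_\gamma(y))/(x-y)$, with
$k_\gamma(x,x)=x^{\gamma-1}$. For $\gamma\in[0,1)$, the standard integral
representations of the powers and the logarithm \cite[Chapter~V]{Bhatia} give
\begin{equation}
k_\gamma(x,y)=c_\gamma\int_0^\infty\frac{u^\gamma\,du}{(x+u)(y+u)},\qquad
c_\gamma\coloneqq\frac{\sin\pi\gamma}{\pi\gamma}\leq1,\quad c_0\coloneqq1 .
\label{eq:kernel}
\end{equation}

We discretize this integral as follows. Given $\lambda\in(0,1/2]$, put
\begin{equation}
\begin{gathered}
\ell\coloneqq\ln(1/\lambda),\qquad N\coloneqq\lceil8\ell^2\rceil,\qquad
s_j\coloneqq e^{j/\ell},\\
w_j\coloneqq\frac{c_\gamma s_j^{1+\gamma}}{\ell},\qquad
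w_\infty\coloneqq\sum_{j>N}\frac{w_j}{s_j^{2}} .
\end{gathered}
\label{eq:nodes}
\end{equation}
The last sum is a convergent geometric series.

\begin{lemma}
\label{lem:quadrature}
Let $\gamma\in[0,1)$. For all $x,y\in[\lambda,1/\lambda]$,
\begin{equation}
\Bigl|w_\infty+\sum_{|j|\leq N}\frac{w_j}{(x+s_j)(y+s_j)}-k_\gamma(x,y)\Bigr|
\leq\lambda^4 .
\end{equation}
Moreover, $\lambda^{11}\leq s_j\leq\lambda^{-11}$ for $|j|\leq N$, and
$\sum_{|j|\leq N}w_js_j^{-1-\gamma}\leq25\ell$.
\end{lemma}

\begin{proof}
See Appendix~\ref{app:quadrature}.
\end{proof}

\section{Measured relative entropies of states}
\label{sec:states}

From now on, $\alpha\in[1,2]$ and $\gamma\coloneqq2-2/\alpha\in[0,1]$. States
act on a space of dimension $d\geq2$. In particular, a state can satisfy
$\rho\geq\lambda I$ only if $\lambda\leq1/d\leq1/2$.

\subsection{Definition and basic properties}

For probability distributions $p$ and $q$ with $p\leq\kappa q$ for some
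$\kappa$, define
\begin{equation}
T_\alpha(p\Vert q)\coloneqq\sum_{x:\,q_x>0}q_xf_\alpha(p_x/q_x),\qquad
f_\alpha(t)\coloneqq t\,\varphi_{\alpha-1}(t),\quad f_\alpha(0)\coloneqq0 .
\end{equation}
This is nonnegative, since $f_\alpha$ is convex and $f_\alpha(1)=0$. The
relative entropy and the R\'enyi relative entropy are
\begin{equation}
D_1\coloneqq T_1,\qquad
D_\alpha\coloneqq\frac{\ln(1+(\alpha-1)T_\alpha)}{\alpha-1}\quad(\alpha>1).
\label{eq:D-from-T}
\end{equation}
If there is no such $\kappa$, all these quantities are $+\infty$.

\begin{definition}[Measured relative entropies]
For states $\rho$ and $\sigma$, let $D^M_\alpha(\rho\Vert\sigma)$ be the
supremum of $D_\alpha(p\Vert q)$ over all finite POVMs $(\Lambda_x)_x$, where
$p_x=\Tr[\Lambda_x\rho]$ and $q_x=\Tr[\Lambda_x\sigma]$. Define
$T^M_\alpha(\rho\Vert\sigma)$ in the same way.
\end{definition}

By \eqref{eq:D-from-T}, $D_\alpha$ is an increasing $1$-Lipschitz function of
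$T_\alpha\geq0$. A measurement that is $\varepsilon$-optimal for $T_\alpha$ is
therefore $\varepsilon$-optimal for $D_\alpha$, and we work with $T_\alpha$. The
next proposition lets us add a little noise to both states.

\begin{proposition}
\label{prop:noise}
Let $p,q,u$ be probability distributions with $p\leq\kappa q$, and let
$\delta\in(0,1)$. Put $p'=(1-\delta)p+\delta u$ and $q'=(1-\delta)q+\delta u$.
Then $T_\alpha(p\Vert q)\leq\kappa^2$ and
\begin{equation}
|T_\alpha(p\Vert q)-T_\alpha(p'\Vert q')|\leq8\kappa^2\sqrt\delta .
\end{equation}
\end{proposition}

\begin{proof}
Note that $\kappa\geq1$ and $f_\alpha'=1+\alpha\varphi_{\alpha-1}$. The bounds
$\ln t\leq\varphi_{\alpha-1}(t)\leq t-1$ give $|f_\alpha|\leq\kappa^2$ on
$[0,\kappa]$, which proves the first claim. They also give
$|f'_\alpha(t)|\leq2t^{-1/2}+2t$.

Discard the outcomes with $q'_x=0$. Put $t_x=p_x/q_x$, with $t_x=1$ if $q_x=0$,
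and put $\theta_x=\delta u_x/q'_x\in[0,1]$. Then
$t'_x\coloneqq p'_x/q'_x=(1-\theta_x)t_x+\theta_x$ lies in $[0,\kappa]$, and
$|t'_x-t_x|\leq\kappa\theta_x$. Integrating the bound on $f'_\alpha$ yields
\[
|f_\alpha(t'_x)-f_\alpha(t_x)|\leq4\sqrt{\kappa\theta_x}+2\kappa^2\theta_x
\leq6\kappa^2\sqrt{\theta_x}.
\]
Since $\sum_xq'_x\theta_x=\delta$, we have
$\sum_xq'_x\sqrt{\theta_x}\leq\sqrt\delta$. Finally,
$\sum_x|q'_x-q_x|\,|f_\alpha(t_x)|\leq2\delta\kappa^2$. The two errors add up to
at most $8\kappa^2\sqrt\delta$.
\end{proof}

\subsection{Variational formula and its maximizer}

The formulas of Berta, Fawzi, and Tomamichel
\cite[Lemmas~1 and~3, Theorems~2 and~4]{BFT}, with their variable written as
$G^2$, state that
\begin{equation}
\begin{gathered}
T^M_\alpha(\rho\Vert\sigma)=\sup_{G>0}J(G),\\
J(G)\coloneqq1+2\Tr[\rho\,\varphi_\gamma(G)]-\Tr[\sigma G^2].
\end{gathered}
\label{eq:variational}
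\end{equation}
The stationarity condition and the spectral bound in the next proposition are
known in other variables; see \cite[Section~7]{Matsumoto} and
\cite[Lemma~3]{HW25}.

\begin{proposition}
\label{prop:maximizer}
Let $\rho,\sigma\geq\lambda I$ be states, with $\lambda>0$. Then $J$ has a
unique maximizer $G_\star$, and $\lambda I\leq G_\star\leq\lambda^{-1}I$. In an
eigenbasis of $G_\star$, with eigenvalues $g_a$,
\begin{equation}
k_\gamma(g_a,g_b)\,\rho_{ab}=\tfrac12(g_a+g_b)\,\sigma_{ab}
=\Ly_\sigma(G_\star)_{ab}.
\label{eq:stationary}
\end{equation}
If $G$ is Hermitian and $\Vert G-G_\star\Vert_2\leq\xi\leq\lambda/2$, then
\begin{equation}
2\Vert\varphi_\gamma(G)-\varphi_\gamma(G_\star)\Vert_2
+\Vert G^2-G_\star^2\Vert_2\leq8\xi/\lambda,
\label{eq:stability}
\end{equation}
and the measurement in any eigenbasis of $G$ achieves
$T_\alpha\geq T^M_\alpha(\rho\Vert\sigma)-8\xi/\lambda$.
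\end{proposition}

\begin{proof}
Fix an orthonormal basis, and let $p$ and $q$ be the diagonals of $\rho$ and
$\sigma$. For $G$ diagonal in this basis,
$J(G)=\sum_a(p_a+2p_a\varphi_\gamma(g_a)-q_ag_a^2)$. The maximum over the $g_a$
equals $T_\alpha(p\Vert q)$, and it is attained at
$g_a=(p_a/q_a)^{\alpha/2}\in[\lambda,1/\lambda]$. Hence the supremum in
\eqref{eq:variational} is attained in the compact set
$\lambda I\leq G\leq\lambda^{-1}I$. The maximizer is unique, because
$\varphi_\gamma$ is operator concave and $\Vert G\Vert_\sigma^2$ is strictly
convex. By the divided-difference formula for the derivative of a matrix
function \cite[Theorem~V.3.3]{Bhatia}, \eqref{eq:stationary} says that the
gradient of $J$ vanishes.

For the last claims, both spectra lie in $[\lambda/2,2/\lambda]$. On this
interval, $\varphi_\gamma$ is $(2/\lambda)$-Lipschitz and $x^2$ is
$(4/\lambda)$-Lipschitz, so \eqref{eq:lipschitz} gives \eqref{eq:stability}.
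Thus $J(G)\geq J(G_\star)-8\xi/\lambda$. By the first paragraph, an eigenbasis
of $G$ achieves at least $J(G)$.
\end{proof}

The following inequality is the source of the logarithmic dependence on
$\lambda$.

\begin{proposition}
\label{prop:resolvent}
Let $\rho,\sigma\geq\lambda I$ be states, with $\lambda>0$. For every $s>0$,
\begin{equation}
(G_\star+sI)^{-1}\rho\,(G_\star+sI)^{-1}\leq
s^{-\gamma}\Bigl(1+\frac1\pi\ln\Bigl(1+\frac{s^{\gamma-2}}{\lambda}\Bigr)\Bigr)\sigma .
\label{eq:resolvent}
\end{equation}
If $s\geq\lambda^{11}$, the right side is at most $10\ell s^{-\gamma}\sigma$,
where $\ell=\ln(1/\lambda)$.
\end{proposition}

\begin{proof}
Put $\beta=\gamma/2\in[0,1/2]$, so that $c_\beta\geq2/\pi$. Fix a vector $v$,
and let $h(u)\coloneqq\Vert\rho^{1/2}(G_\star^2+uI)^{-1}v\Vert$. Since
$2k_\gamma(x,y)/(x+y)=k_\beta(x^2,y^2)$, equation \eqref{eq:stationary} reads
$\sigma_{ab}=k_\beta(g_a^2,g_b^2)\rho_{ab}$. By \eqref{eq:kernel},
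\begin{equation}
\langle v|\sigma|v\rangle=c_\beta\int_0^\infty u^\beta h(u)^2\,du .
\label{eq:square-function}
\end{equation}
The instance $k_{1/2}(x^2,s^2)=2/(x+s)$ of \eqref{eq:kernel} gives
\[
(G_\star+sI)^{-1}=\frac1\pi\int_0^\infty\frac{\sqrt u}{u+s^2}\,
(G_\star^2+uI)^{-1}du .
\]
Consequently, $\Vert\rho^{1/2}(G_\star+sI)^{-1}v\Vert\leq I_1+I_2$, where $I_1$
and $I_2$ are the integrals of $\sqrt u\,h(u)/(\pi(u+s^2))$ over $[0,U]$ and
$[U,\infty)$. We choose $U=s^\gamma/\lambda$.

For $I_1$, use the Cauchy--Schwarz inequality and \eqref{eq:square-function}.
Then substitute $u=s^2y$ and use $y^{1-\beta}\leq1+y$:
\[
I_1^2\leq\frac{\langle v|\sigma|v\rangle}{\pi^2c_\beta}
\int_0^U\frac{u^{1-\beta}\,du}{(u+s^2)^2}
\leq\frac{s^{-\gamma}}{2\pi}\ln\Bigl(1+\frac U{s^2}\Bigr)\langle v|\sigma|v\rangle .
\]
For $I_2$, use $h(u)\leq\Vert v\Vert/u$ and
$\lambda\Vert v\Vert^2\leq\langle v|\sigma|v\rangle$:
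\[
I_2^2\leq\frac{4\Vert v\Vert^2}{\pi^2U}
\leq\frac{s^{-\gamma}}2\langle v|\sigma|v\rangle .
\]
Now $(I_1+I_2)^2\leq2I_1^2+2I_2^2$ proves \eqref{eq:resolvent}. If
$s\geq\lambda^{11}$, the logarithm is at most
$\ln(1+\lambda^{-23})\leq24\ell$. Since $\ell\geq\ln2$, we have
$1+24\ell/\pi\leq10\ell$.
\end{proof}

\subsection{Optimizing the measured relative entropies of states}

In this section, we compute $G_\star$ by a damped fixed-point iteration for
\eqref{eq:stationary}. For $\alpha=2$, that equation already gives
$G_\star=\Ly_\sigma^{-1}(\rho)$, so the iteration is needed only for
$\alpha<2$.

\begin{definition}[Clipped resolvent]
\label{def:clip}
Let $X,C>0$, and let $\rho$ be a state. A \emph{rounding with $m$ levels} is an
operator with spectral decomposition $\widehat C=\sum_{a=1}^m\mu_aP_a$ such that
\begin{equation}
X^{1/2}CX^{1/2}\leq\widehat C\leq4X^{1/2}CX^{1/2}.\label{eq:rounding}
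\end{equation}
The \emph{default rounding} raises each eigenvalue of $X^{1/2}CX^{1/2}$ to the
next integer power of two. Given a rounding, put
$\chi(x)\coloneqq(\max\{1,x\})^{-1/2}$ and
\begin{equation}
\begin{aligned}
K&\coloneqq\sum_{a=1}^m\mu_a^{-1}P_aX^{-1/2}\rho X^{-1/2}P_a,\\
R(X,C)&\coloneqq X^{-1/2}\chi(K)X^{-1/2}.
\end{aligned}
\end{equation}
\end{definition}

Observe that $R(X,C)=X^{-1}$ if $X^{-1}\rho X^{-1}\leq C$. With the default
rounding, $R(X,C)$ costs $O(1)$ matrix operations, because the sum defining $K$
is an entrywise operation in an eigenbasis of $\widehat C$.

Suppose that $\rho,\sigma\geq\lambda I$, and take the parameters in
\eqref{eq:nodes}. Put $b\coloneqq3\cdot10^4\ell^3$ and $\eta\coloneqq1/(1+b)$.
The iteration starts at $G_0=0$. One step computes
\begin{equation}
\begin{aligned}
R_j&\coloneqq R\bigl(G_k+s_jI,\ 10\ell s_j^{-\gamma}\sigma\bigr)
\qquad(|j|\leq N),\\
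G_{k+1}&\coloneqq(1-\eta)G_k+\eta\,\Ly_\sigma^{-1}
\Bigl(w_\infty\rho+\sum_{|j|\leq N}w_jR_j\rho R_j\Bigr).
\end{aligned}
\label{eq:iteration}
\end{equation}
All iterates are positive semi-definite, so every step is well defined.

\begin{theorem}
\label{thm:states}
Let $\alpha\in[1,2]$ and $\varepsilon\in(0,1)$, and let $\rho$ and $\sigma$ be
states of dimension $d\geq2$ with $\rho\leq\kappa\sigma$. Put
$L\coloneqq\ln(d\kappa/\varepsilon)$. Given these data, a deterministic
algorithm finds an orthonormal basis whose outcome distributions $p$ and $q$
satisfy
\begin{equation}
D^M_\alpha(\rho\Vert\sigma)-\varepsilon\leq D_\alpha(p\Vert q)
\leq D^M_\alpha(\rho\Vert\sigma),
\end{equation}
and it computes $D_\alpha(p\Vert q)$. It uses $O(L^6)$ matrix operations of
order $d$. It can be implemented with $\widetilde O(d^\omega)$ arithmetic
operations. The implied constants do not depend on $\alpha$.
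\end{theorem}

\begin{proof}
Choose $\delta$ such that $8\kappa^2\sqrt\delta=\varepsilon/4$. Put
$\rho'=(1-\delta)\rho+\delta I/d$ and $\sigma'=(1-\delta)\sigma+\delta I/d$. By
Proposition~\ref{prop:noise}, this changes the value of $T_\alpha$ for every
measurement by at most $\varepsilon/4$. It therefore suffices to find an
$(\varepsilon/2)$-optimal basis for $\rho'$ and $\sigma'$.

These states are at least $\lambda I$, where $\lambda=\delta/d$. Put
$\xi=\varepsilon\lambda/16$. The states are also at least $\xi I$, so we may
apply Proposition~\ref{prop:convergence} below with $\xi$ in the role of
$\lambda$. It returns $G$ with $\Vert G-G_\star\Vert_2\leq\xi$ after
$O(\ln^6(1/\xi))=O(L^6)$ matrix operations. For $\alpha=2$, we use the closed
formula for $G_\star$ instead. By Proposition~\ref{prop:maximizer}, an
eigenbasis of $G$ is $(\varepsilon/2)$-optimal. The bound on arithmetic
operations is proved in Appendix~\ref{app:inexact}.
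\end{proof}

\begin{proposition}
\label{prop:convergence}
Let $\alpha\in[1,2)$, and let $\rho,\sigma\geq\lambda I$ be states, with
$\lambda>0$. After $k=\lceil5\ell/\eta\rceil$ steps of \eqref{eq:iteration} with
default roundings,
\begin{equation}
\Vert G_k-G_\star\Vert_2\leq\lambda .\label{eq:converged}
\end{equation}
This takes $O(\ell^6)$ matrix operations. The bound \eqref{eq:converged} remains
true if one uses arbitrary roundings with at most $30\ell$ levels and commits an
error of Hilbert--Schmidt norm at most $\eta\lambda^4$ in each step, provided
that the iterates remain positive semi-definite.
\end{proposition}

\begin{proof}
Write $\Delta_k=G_k-G_\star$. We show that
$\Vert\Delta_k\Vert_\sigma\leq1/\lambda$ implies
\begin{equation}
\Vert\Delta_{k+1}\Vert_\sigma\leq(1-\eta)\Vert\Delta_k\Vert_\sigma
+2\eta\lambda^{7/2}.
\label{eq:contraction}
\end{equation}
The hypothesis holds for $k=0$ by Proposition~\ref{prop:maximizer}, and
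\eqref{eq:contraction} preserves it. For the stated $k$, we then obtain
\[
\Vert\Delta_k\Vert_\sigma\leq e^{-5\ell}/\lambda+2\lambda^{7/2}
\leq3\lambda^{7/2}\leq\lambda^{3/2},
\]
and \eqref{eq:converged} follows from \eqref{eq:norms}. There are $O(\ell^4)$
steps, and each uses $O(\ell^2)$ clipped resolvents. It remains to prove
\eqref{eq:contraction}. All sums below run over $|j|\leq N$.

\emph{Step 1: the number of levels.} The hypothesis gives
$\Vert G_k\Vert_\sigma\leq2/\lambda$, so
\begin{equation}
0\leq G_k\leq2\lambda^{-3/2}I.\label{eq:bounded}
\end{equation}
Since $s_j\geq\lambda^{11}$, the condition number of $X=G_k+s_jI$ is at most
$\lambda^{-14}$. That of $X^{1/2}\sigma X^{1/2}$ is at most $\lambda^{-15}$.
Hence a default rounding has at most $15\ell/\ln2+2\leq30\ell$ levels.

\emph{Step 2: monotonicity.} Define
\[
Z_j\coloneqq R_j\rho^{1/2},\qquad
V_j\coloneqq(G_\star+s_jI)^{-1}\rho^{1/2},\qquad
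z_j\coloneqq\Vert Z_j-V_j\Vert_2,
\]
and for $X>0$ define
\begin{equation}
\Psi_X(Z)\coloneqq2\operatorname{Re}\Tr[Z^\dagger\rho^{1/2}]-\Tr[Z^\dagger XZ].
\label{eq:Psi}
\end{equation}
Proposition~\ref{prop:resolvent} gives
$V_jV_j^\dagger\leq10\ell s_j^{-\gamma}\sigma$. Lemma~\ref{lem:clip} below
therefore gives
\begin{gather}
Z_jZ_j^\dagger\leq1200\ell^2s_j^{-\gamma}\sigma,\label{eq:Z-bound}\\
\Psi_{G_k+s_jI}(Z_j)\geq\Psi_{G_k+s_jI}(V_j)+s_jz_j^2 .\label{eq:mono-1}
\end{gather}
The matrix $V_j$ is the unconstrained maximizer of $\Psi_{G_\star+s_jI}$.
Completing the square gives
\begin{equation}
\Psi_{G_\star+s_jI}(V_j)\geq\Psi_{G_\star+s_jI}(Z_j)+s_jz_j^2 .
\label{eq:mono-2}
\end{equation}
The sum of \eqref{eq:mono-1} and \eqref{eq:mono-2} is the inequality
$\Tr[\Delta_k(Z_jZ_j^\dagger-V_jV_j^\dagger)]\leq-2s_jz_j^2$. So the Hermitian
matrix
\[
Y\coloneqq\Ly_\sigma^{-1}\Bigl(\sum_jw_j(Z_jZ_j^\dagger-V_jV_j^\dagger)\Bigr)
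\]
satisfies
\begin{equation}
\langle\Delta_k,Y\rangle_\sigma\leq-2\sum_jw_js_jz_j^2 .\label{eq:monotone}
\end{equation}

\emph{Step 3: the size of $Y$.} The bound \eqref{eq:Z-bound} also holds for
$V_j$. Hence both $\Vert YZ_j\Vert_2^2$ and $\Vert YV_j\Vert_2^2$ are at most
$1200\ell^2s_j^{-\gamma}\Vert Y\Vert_\sigma^2$. It follows that
\begin{align*}
\Vert Y\Vert_\sigma^2
&=\sum_jw_j\operatorname{Re}\Tr[(Z_j-V_j)^\dagger Y(Z_j+V_j)]\\
&\leq2\sqrt{1200}\,\ell\,\Vert Y\Vert_\sigma\sum_jw_js_j^{-\gamma/2}z_j .
\end{align*}
By the Cauchy--Schwarz inequality, Lemma~\ref{lem:quadrature}, and
\eqref{eq:monotone},
\begin{equation}
\Vert Y\Vert_\sigma^2\leq4800\ell^2\Bigl(\sum_jw_js_j^{-1-\gamma}\Bigr)
\Bigl(\sum_jw_js_jz_j^2\Bigr)\leq-2b\langle\Delta_k,Y\rangle_\sigma .
\label{eq:cocoercive}
\end{equation}

\emph{Step 4: contraction.} Put
$F\coloneqq w_\infty\rho+\sum_jw_jV_jV_j^\dagger-\Ly_\sigma(G_\star)$. By
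\eqref{eq:stationary} and Lemma~\ref{lem:quadrature}, its entries in an
eigenbasis of $G_\star$ obey $|F_{ab}|\leq\lambda^4|\rho_{ab}|$. Thus
$\Vert F\Vert_2\leq\lambda^4$, and
$\Vert\Ly_\sigma^{-1}(F)\Vert_\sigma\leq\lambda^{7/2}$ by \eqref{eq:norms}. An
exact step gives
\[
\Delta_{k+1}=(1-\eta)\Delta_k+\eta Y+\eta\Ly_\sigma^{-1}(F).
\]
Since $1-\eta=b\eta$, inequality \eqref{eq:cocoercive} shows that
\begin{align*}
\Vert(1-\eta)\Delta_k+\eta Y\Vert_\sigma^2
&=(1-\eta)^2\Vert\Delta_k\Vert_\sigma^2
+\eta^2\bigl(2b\langle\Delta_k,Y\rangle_\sigma+\Vert Y\Vert_\sigma^2\bigr)\\
&\leq(1-\eta)^2\Vert\Delta_k\Vert_\sigma^2 .
\end{align*}
The term containing $F$ and the permitted error each add at most
$\eta\lambda^{7/2}$ to the norm. This proves \eqref{eq:contraction}.
\end{proof}

\begin{lemma}
\label{lem:clip}
Let $Z=R(X,C)\rho^{1/2}$, computed from a rounding with $m$ levels, and let
$\Psi_X$ be as in \eqref{eq:Psi}. Then $ZZ^\dagger\leq4mC$. Moreover, every
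$d\times d$ matrix $V$ with $VV^\dagger\leq C$ satisfies
\begin{equation}
\Psi_X(Z)\geq\Psi_X(V)+\Vert X^{1/2}(Z-V)\Vert_2^2 .\label{eq:clip}
\end{equation}
\end{lemma}

\begin{proof}
Put $W_0=X^{-1/2}\rho^{1/2}$. For every matrix $V$,
\begin{equation}
\Psi_X(V)=\Vert W_0\Vert_2^2-\Vert X^{1/2}V-W_0\Vert_2^2 .\label{eq:square}
\end{equation}
Consider the closed convex set
\[
\mathcal C\coloneqq\{W:\Vert P_aW\Vert\leq\sqrt{\mu_a}\ \text{ for }a=1,\dots,m\}.
\]
Both the constraints and the squared Hilbert--Schmidt distance separate over
the row blocks $P_aW$. By von Neumann's trace inequality, the point of
$\mathcal C$ nearest to $W_0$ is obtained by replacing each singular value $t$
of $P_aW_0$ with $\min\{t,\sqrt{\mu_a}\}=\chi(t^2/\mu_a)\,t$. This point is
$\chi(K)W_0=X^{1/2}Z$.

For $W\in\mathcal C$, the pinching inequality \cite{Hayashi} and
\eqref{eq:rounding} give
\[
WW^\dagger\leq m\sum_aP_aWW^\dagger P_a\leq m\widehat C\leq4mX^{1/2}CX^{1/2}.
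\]
Taking $W=X^{1/2}Z$ proves the first claim.

If $VV^\dagger\leq C$, then $X^{1/2}VV^\dagger X^{1/2}\leq\widehat C$.
Compressing with $P_a$ shows that $X^{1/2}V\in\mathcal C$. Since $X^{1/2}Z$ is
the projection of $W_0$ onto the convex set $\mathcal C$,
\[
\Vert X^{1/2}V-W_0\Vert_2^2\geq\Vert X^{1/2}Z-W_0\Vert_2^2
+\Vert X^{1/2}(Z-V)\Vert_2^2 .
\]
By \eqref{eq:square}, this is \eqref{eq:clip}.
\end{proof}

\begin{remark}
\label{rem:triangles}
The following reduction is of the kind used in \cite{Musco} for spectral sums.
Let $A$ be the adjacency matrix of a graph on $d\geq5$ vertices. Put
$x=d^{-5}$, $\rho=(I+xA)/d$, and $\sigma=I/d$, so that $\kappa=2$ is admissible.
The states commute, and Taylor expansion gives
\[
\Bigl|d\,D^M_1(\rho\Vert\sigma)-\tfrac12x^2\Tr[A^2]+\tfrac16x^3\Tr[A^3]\Bigr|
\leq x^4\Tr[A^4]\leq x^3/d .
\]
An estimate of $D_1^M$ with error $x^3/(4d)$ thus determines the number
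$\Tr[A^3]/6$ of triangles. Here $L=O(\ln d)$. Any exponent of $d$ that can
replace $\omega$ in Theorem~\ref{thm:states} is therefore also an exponent for
triangle counting.
\end{remark}

\section{Measured relative entropies of channels}
\label{sec:channels}

\subsection{Definition and basic properties}

\begin{definition}[Measured relative entropies of channels \cite{HW24}]
Let $\mathcal N$ and $\mathcal M$ be channels from $A$ to $B$, let $H$ be a
Hermitian operator on $A$, and let $E\geq\lambda_{\min}(H)$. A \emph{strategy}
consists of a state on $A'A$ whose $A$-marginal has mean energy at most $E$, and
a POVM on $A'B$. The reference system $A'$ is arbitrary. The quantity
$D^M_{\alpha,H,E}(\mathcal N\Vert\mathcal M)$ is the supremum of
$D_\alpha(p\Vert q)$ over all strategies, where $p$ and $q$ are the outcome
distributions under $\mathcal N$ and $\mathcal M$.
\end{definition}

If $E\geq\lambda_{\max}(H)$, the constraint is void, and we set $H=0$ and $E=1$.
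If $E=\lambda_{\min}(H)$, we restrict $A$ to the ground space and do the same.
In the other cases, we shift and rescale $H$ and $E$. So we may always assume
that
\begin{equation}
0\leq H\leq I,\qquad\lambda_{\min}(H)=0,\qquad0<E\leq1 .\label{eq:normalized}
\end{equation}

For a state $\tau$ on $A'\simeq A$, put
\begin{equation}
S_\tau\coloneqq\tau^{1/2}\ot I,\qquad
\Phi(\tau)\coloneqq T^M_\alpha\bigl(S_\tau\Gamma^{\mathcal N}S_\tau\,\big\Vert\,
S_\tau\Gamma^{\mathcal M}S_\tau\bigr).
\end{equation}
The two arguments are the outputs for the pure input
$S_\tau\sum_i|i\rangle|i\rangle$, whose $A$-marginal is the transpose $\tau^T$.
Inputs of this form suffice \cite[Sections~5.1 and~6.1]{HW24}. Our task is thus
to maximize $\Phi$ over the \emph{feasible} states, namely those with
$\Tr[H\tau^T]\leq E$.

For $\tau>0$ and $G>0$, define
\begin{equation}
\begin{aligned}
W&\coloneqq2\Gamma^{\mathcal N}S_\tau\varphi_\gamma(G)
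-\Gamma^{\mathcal M}S_\tau G^2,\\
g(\tau,G)&\coloneqq\tfrac12\Ly_{\sqrt\tau}^{-1}\bigl(\Tr_B[W+W^\dagger]\bigr).
\end{aligned}
\label{eq:gradient}
\end{equation}

\begin{proposition}
\label{prop:supergradient}
Suppose that $\Gamma^{\mathcal N},\Gamma^{\mathcal M}>0$. Then $\Phi$ is concave
on the set of states. Let $\tau$ be a state such that $\tau$ and both outputs
are at least $\lambda I$, with $\lambda>0$, and let $G_\star$ be the maximizer
for these outputs. For every state $\tau'$,
\begin{equation}
\Phi(\tau')\leq\Phi(\tau)+\Tr[g(\tau,G_\star)(\tau'-\tau)].
\label{eq:supergradient}
\end{equation}
If $G$ is Hermitian and $\Vert G-G_\star\Vert_2\leq\xi\leq\lambda/2$, then
\begin{equation}
\Vert g(\tau,G)-g(\tau,G_\star)\Vert_2\leq8\lambda^{-5/2}\xi .
\label{eq:gradient-error}
\end{equation}
\end{proposition}

\begin{proof}
As $(\Lambda_x)_x$ ranges over POVMs, $\Theta_x=S_\tau\Lambda_xS_\tau$ ranges
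over all families of positive semi-definite operators with sum $\tau\otimes I$.
The outcome probabilities are $\Tr[\Theta_x\Gamma^{\mathcal N}]$ and
$\Tr[\Theta_x\Gamma^{\mathcal M}]$. Take families for $\tau_1$ and $\tau_2$,
multiply them by $t$ and $1-t$, and form their disjoint union. The result is a
family for $t\tau_1+(1-t)\tau_2$, and its value of $T_\alpha$ is the
corresponding average. Hence $\Phi$ is concave.

Let $J(\tau',G)$ be the objective in \eqref{eq:variational} for the outputs of
$\tau'$. It is smooth in $\tau'>0$. Its differential at $\tau$ is
$\Tr[(d\sqrt\tau\otimes I)(W+W^\dagger)]$, and
$d\tau=2\Ly_{\sqrt\tau}(d\sqrt\tau)$. So its gradient is $g(\tau,G)$. The finite
concave function $\Phi$ has a supporting affine function at the interior point
$\tau$. This affine function lies above $J(\cdot,G_\star)$, because
$J(\cdot,G_\star)\leq\Phi$, and the two agree at $\tau$. It must therefore be
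the tangent of $J(\cdot,G_\star)$ on the set of states. This proves
\eqref{eq:supergradient}.

Both Choi operators have norm at most $d_A$. By \eqref{eq:stability}, replacing
$G_\star$ with $G$ changes $W$ by at most $8d_A\xi/\lambda$ in Hilbert--Schmidt
norm. The maps $\Tr_B$ and $\Ly_{\sqrt\tau}^{-1}$ increase this norm by factors
of at most $\sqrt{d_B}$ and $\lambda^{-1/2}$. Since $d_Ad_B\leq1/\lambda$, we
obtain \eqref{eq:gradient-error}.
\end{proof}

\subsection{Optimizing the measured relative entropies of channels}

The programs of \cite{HW24} optimize over matrices of order $d_Ad_B$. With
Proposition~\ref{prop:convergence} available, only the $d_A^2-1$ real parameters
of $\tau$ remain. We optimize them with Vaidya's method \cite{Vaidya}, which has
the following guarantee. Suppose that a convex set $\mathcal B\subset\mathbb R^n$
lies in the ball of radius $2^{t}$ about the origin and contains a ball of radius
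$2^{-t}$, where $t\geq\log_2(2n)$. Suppose that every query point outside
$\mathcal B$ is answered with a hyperplane separating it from $\mathcal B$. Then
the method queries a point of $\mathcal B$ within $O(nt)$ queries. It is
deterministic and uses $O(n^\omega)$ arithmetic operations per query.

\begin{theorem}
\label{thm:channels}
Let $\alpha\in[1,2]$ and $\varepsilon\in(0,1)$. Let $\mathcal N$ and
$\mathcal M$ be channels with input dimension $d_A\geq2$, output dimension
$d_B$, and $\Gamma^{\mathcal N}\leq\kappa\Gamma^{\mathcal M}$. Let $H$ and $E$
satisfy \eqref{eq:normalized}, and put
$L\coloneqq\ln(d_Ad_B\kappa/(E\varepsilon))$. Given these data, a deterministic
algorithm finds a pure input state obeying the energy constraint and an
orthonormal measurement basis whose outcome distributions satisfy
\begin{equation}
D^M_{\alpha,H,E}(\mathcal N\Vert\mathcal M)-\varepsilon\leq D_\alpha(p\Vert q)
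\leq D^M_{\alpha,H,E}(\mathcal N\Vert\mathcal M).
\end{equation}
In particular, it computes the divergence with additive error $\varepsilon$. It
uses $O(d_A^2L^7)$ matrix operations of order $d_Ad_B$ and
$O(d_A^{2\omega+2}L)$ further arithmetic operations. It can be implemented with
$\widetilde O\bigl(d_A^2(d_Ad_B)^\omega+d_A^{2\omega+2}\bigr)$ arithmetic
operations in total.
\end{theorem}

\begin{proof}
Choose $\delta$ such that $8\kappa^2\sqrt\delta=\varepsilon/4$, and replace each
Choi operator $\Gamma$ with $(1-\delta)\Gamma+\delta I/d_B$. For every strategy,
this mixes a common distribution into $p$ and $q$. By
Proposition~\ref{prop:noise}, it suffices to find a strategy that is
$(\varepsilon/2)$-optimal for $T_\alpha$ and the new channels. From now on,
$\Phi$ refers to the new channels. They still satisfy
$\Gamma^{\mathcal N}\leq\kappa\Gamma^{\mathcal M}$, so $0\leq\Phi\leq\kappa^2$.
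Let $\Phi_\star$ be the supremum of $\Phi$ over feasible states.

We work in the affine space of Hermitian matrices of unit trace, with origin
$I/d_A$ and the Hilbert--Schmidt metric. Let $\psi$ be a state with
$\Tr[H\psi^T]=0$, and put
\[
r\coloneqq\frac E{4d_A},\qquad
\theta\coloneqq\frac\varepsilon{16\kappa^2},\qquad
\tau_0\coloneqq\Bigl(1-\frac E2\Bigr)\psi+\frac E{2d_A}I .
\]
Let $\mathcal B_0$ be the ball of radius $r$ about $\tau_0$. Its points satisfy
$\tau\geq rI$, and their energy is at most $E/2+r\sqrt{d_A}\leq E$. Fix a
feasible $\tau_1$ with $\Phi(\tau_1)\geq\Phi_\star-\varepsilon/16$. Then
\[
\mathcal B\coloneqq(1-\theta)\tau_1+\theta\mathcal B_0
\]
is a ball of radius $\theta r$. Its points are feasible and at least
$\theta rI$. By concavity, they satisfy
$\Phi\geq(1-\theta)\Phi(\tau_1)\geq\Phi_\star-\varepsilon/8$. The ball
$\mathcal B$ is used only in the analysis.

Put $\lambda\coloneqq\theta r\delta/d_B$ and
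$\xi\coloneqq\varepsilon\lambda^3/128$, so that $\ln(1/\xi)=O(L)$. Run Vaidya's
method with the budget of queries and operations that suffices to find a ball of
radius $\theta r$. This is $O(d_A^2L)$ queries. Answer a query $\tau$ as
follows.
\begin{enumerate}
\item If $\Tr[H\tau^T]>E$, return the energy constraint. If $\tau$ has a unit
eigenvector $v$ with eigenvalue below $\theta r$, return the constraint
$\langle v|\tau'|v\rangle\geq\theta r$. Either answer separates $\tau$ from
$\mathcal B$.
\item Otherwise, $\tau$ is feasible, and $\tau$ and both outputs are at least
$\lambda I$. As in the proof of Theorem~\ref{thm:states}, compute $G$ with
$\Vert G-G_\star\Vert_2\leq\xi$ in $O(L^6)$ matrix operations. Record the
strategy formed by $\tau$ and an eigenbasis of $G$, together with its value of
$T_\alpha$. Return the half-space $\Tr[g(\tau,G)(\tau'-\tau)]\geq0$, or stop if
$g(\tau,G)$ is a multiple of $I$.
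\end{enumerate}
At the end, output the best recorded strategy.

Suppose that a query of the second kind has
$\Phi(\tau)<\Phi_\star-\varepsilon/4$. By \eqref{eq:supergradient}, every
$\tau'\in\mathcal B$ satisfies
$\Tr[g(\tau,G_\star)(\tau'-\tau)]>\varepsilon/8$. The error in
\eqref{eq:gradient-error} is at most $\varepsilon/16$, and
$\Vert\tau'-\tau\Vert_2\leq2$. Hence $\Tr[g(\tau,G)(\tau'-\tau)]>0$. So the
algorithm does not stop, and its answer separates $\tau$ from $\mathcal B$.

If this were the case for every query of the second kind, all answers would be
valid and no query would lie in $\mathcal B$. That contradicts the guarantee of
Vaidya's method. Hence some recorded $\tau$ has
$\Phi(\tau)\geq\Phi_\star-\varepsilon/4$. By Proposition~\ref{prop:maximizer},
its recorded value is at least
$\Phi(\tau)-8\xi/\lambda\geq\Phi_\star-\varepsilon/2$, as required. The
operation counts follow from the number of queries and from
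Appendix~\ref{app:inexact}.
\end{proof}

\begin{remark}
In \cite{HW24}, the second argument may be any completely positive map. This
case reduces to ours. Multiplying $\mathcal M$ by $c>0$ lowers the divergence by
$\ln c$ and replaces $\kappa$ with $\kappa/c$, so we may take $\mathcal M$ to be
trace non-increasing. Complete it to a channel by sending the missing weight to
a new output level, which $\mathcal N$ never populates. For a fixed strategy,
this only increases the $q_x$, so it cannot increase $D_\alpha$. Giving the new
level its own outcome recovers the original value. The same reduction applies
to an unnormalized $\sigma$.
\end{remark}

\section{Conclusion}
\label{sec:conclusion}

For $1\leq\alpha\leq2$, the measured relative entropy of two states and a nearly
optimal measurement can be found with a number of matrix operations that is
polylogarithmic in $d\kappa/\varepsilon$. Up to this factor, the measured
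relative entropy costs no more than the Umegaki relative entropy, which has a
closed formula. For channels, we pay a further factor of about $d_A^2$, together
with the cutting-plane overhead.

The main open question concerns the other orders. For $\alpha>2$, the function
$\varphi_\gamma$ is convex, and the monotonicity in \eqref{eq:monotone} is lost.
For $\alpha<1$, the exponent $\gamma$ is negative, and the integral that bounds
$I_1$ in Proposition~\ref{prop:resolvent} grows like a power. It would also be
useful to lower the exponent $6$, and to decide whether the factor $d_A^2$ for
channels can be removed.

\appendix

\section{Proof of the quadrature estimate}
\label{app:quadrature}

We use the following error bound for the trapezoidal rule
\cite[Theorem~5.1]{TW}. Let $F$ be analytic in the strip
$|\operatorname{Im}v|<a$ and tend to zero uniformly there as $|v|\to\infty$.
Suppose that the integral of $|F|$ along every horizontal line in the strip is
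at most $M$. Then, for every $h>0$,
\[
\Bigl|h\sum_{j\in\mathbb Z}F(jh)-\int_{\mathbb R}F(v)\,dv\Bigr|
\leq\frac{2M}{e^{2\pi a/h}-1}.
\]

\begin{proof}[Proof of Lemma~\ref{lem:quadrature}]
Take $a=\pi/2$, $h=1/\ell$, and
\[
F(v)=\frac{c_\gamma e^{(1+\gamma)v}}{(x+e^v)(y+e^v)} .
\]
By \eqref{eq:kernel}, $\int_{\mathbb R}F=k_\gamma(x,y)\leq1/\lambda$. In the
strip, $e^v$ has positive real part, so $|x+e^v|\geq(x+|e^v|)/\sqrt2$. Hence
$|F(v)|\leq2F(\operatorname{Re}v)$, and we may take $M=2/\lambda$. The sum of
$w_j/((x+s_j)(y+s_j))$ over all $j\in\mathbb Z$ thus differs from
$k_\gamma(x,y)$ by at most
$4\lambda^{-1}/(\lambda^{-\pi^2}-1)\leq4\lambda^8$.

Comparison with an integral gives
$\sum_{j>N}e^{-j/\ell}/\ell\leq e^{-N/\ell}\leq\lambda^8$. So the terms with
$j<-N$ contribute at most $\lambda^8/(xy)\leq\lambda^6$. For $j>N$, we use
\[
0\leq\frac1{s^2}-\frac1{(x+s)(y+s)}\leq\frac{x+y}{s^3}.
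\]
Replacing those terms with $w_\infty$ costs at most
$(x+y)\lambda^8\leq2\lambda^7$. The total error is at most
$4\lambda^8+\lambda^6+2\lambda^7\leq\lambda^4$.

Finally, $\ell\geq\ln2$ implies $1/\ell\leq3\ell$. Hence $N/\ell\leq11\ell$ and
$(2N+1)/\ell\leq25\ell$, which give the remaining two claims.
\end{proof}

\section{Approximate eigendecompositions}
\label{app:inexact}

Call an eigendecomposition of a Hermitian matrix $X$ \emph{$\zeta$-accurate} if
it is an exact unitary diagonalization of a Hermitian matrix $X'$ with
$\Vert X-X'\Vert\leq\zeta\Vert X\Vert$. The deterministic algorithm of
\cite{Sobczyk} returns $U$ and a real diagonal $D$ with
$\Vert X-UDU^\dagger\Vert\leq\zeta\Vert X\Vert$ and
$\Vert U^\dagger U-I\Vert\leq\zeta$, using
$d^\omega\operatorname{polylog}(d/\zeta)$ real arithmetic operations. We then
orthonormalize the columns of $U$ by a Cholesky factorization of $U^\dagger U$.
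This costs $O(d^\omega)$ operations and multiplies the error by at most a
polynomial in $d$. A $\zeta$-accurate eigendecomposition therefore costs
$d^\omega\operatorname{polylog}(d/\zeta)$ operations. The arithmetic bounds in
Theorems~\ref{thm:states} and~\ref{thm:channels} now follow from the next
proposition.

\begin{proposition}
There is an absolute constant $c$ such that the algorithms of
Theorems~\ref{thm:states} and~\ref{thm:channels} can be run with
$\zeta$-accurate eigendecompositions, where $\zeta=e^{-cL}$, with the same
guarantees and the same order of matrix operations.
\end{proposition}

\begin{proof}
Call an error \emph{negligible} if its Hilbert--Schmidt norm is at most
$e^{O(L)}\zeta$, where the implied constant is absolute and does not depend on
$c$. Run the algorithms with $\varepsilon/2$ in place of $\varepsilon$, and
request each $G$ with accuracy $\xi/2$ in place of $\xi$.

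Consider one step of \eqref{eq:iteration}, starting from an iterate that
satisfies \eqref{eq:bounded}. We allow the stored copies of $\rho$ and $\sigma$
to carry negligible errors. The dimension, the nodes, the weights, and the norms
of all matrices in the step are $e^{O(L)}$. For $w_\infty$, this follows from
Lemma~\ref{lem:quadrature} at $x=y=1$. The same bound holds for the norms of the
inverses of $\sigma$, of $X=G_k+s_jI$, and of $Q=X^{1/2}CX^{1/2}$, where
$C=10\ell s_j^{-\gamma}\sigma$.

By \eqref{eq:lipschitz}, the computed $X^{\pm1/2}$ have negligible error. The
matrix $Q'$ that is actually diagonalized in place of $Q$ therefore satisfies
$0.9\,Q\leq Q'\leq1.1\,Q$ when $c$ is large. Raise the eigenvalues of $Q'/0.9$
to powers of two. The result satisfies \eqref{eq:rounding} for the exact $X$ and
$C$. It has at most $15\ell/\ln2+3\leq30\ell$ levels, and its spectral
projections are known exactly.

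With this rounding fixed, the rest of the step consists of sums, products, the
Lipschitz function $\chi$, and the map $\Ly_\sigma^{-1}$. The last is replaced
with $\Ly_{\sigma'}^{-1}$ for some $\sigma'>0$ negligibly close to $\sigma$. The
identity
$\Ly_{\sigma'}^{-1}-\Ly_\sigma^{-1}
=\Ly_{\sigma'}^{-1}(\Ly_\sigma-\Ly_{\sigma'})\Ly_\sigma^{-1}$
shows that this replacement is negligible. The whole step thus has negligible
error, which is below the tolerance of Proposition~\ref{prop:convergence} when
$c$ is large. The new iterate is positive semi-definite, because the computed
$R_j$ are Hermitian and $\Ly_{\sigma'}^{-1}$ preserves positivity. The induction
in Proposition~\ref{prop:convergence} therefore applies.

The returned basis is an exact eigenbasis of a matrix negligibly close to $G$.
That matrix is within $\xi$ of $G_\star$, so Proposition~\ref{prop:maximizer}
applies to it. This settles the case of states.

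For channels, cut with the computed eigenvector whenever the smallest computed
eigenvalue of $\tau$ is below $3\theta r/4$. Query points with
$\Vert\tau\Vert_2>1$ can be separated from all states directly, so we may assume
that $\Vert\tau\Vert\leq1$. The cut then separates $\tau$ from $\mathcal B$.
Every accepted $\tau$ is at least $\theta rI/2$, so it suffices to halve
$\lambda$. For an accepted $\tau$, the computed $S_\tau$, the outputs, and the
gradient \eqref{eq:gradient} have negligible errors. So do the recorded values,
because all outcome probabilities are at least $\lambda$. The value for the
original channels is then determined within $\varepsilon$ by
Proposition~\ref{prop:noise}. For large $c$, the margins introduced in the first
paragraph absorb all these errors.
\end{proof}

\end{document}
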